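# Monotone Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is monotone if its expected error never increases with the sample size, on any distribution. Bousquet, Daniely, Kaplan, Mansour, Moran and Stemmer proved that every classification rule can be made monotone at asymptotically no cost. Their rule discards examples and randomizes its predictions, so it does not fit its training data. We ask what monotonicity costs for a rule that must *interpolate*. In binary classification, the cost is a factor of exactly $1+1/e$ in the error.

We give an efficient black-box transformation that turns any learner into one that interpolates every sample and is monotone on every distribution. Its limiting error is at most $1+1/e$ times that of the original learner, and no smaller factor is possible. Thus a monotone learner cannot overfit benignly, although its overfitting can be tempered. In fact, every Bayes-consistent interpolator has a learning curve that rises infinitely often.

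## 1 Introduction

The best-known examples of more data hurting come from rules that fit noisy training data exactly (Belkin et al., 2019). The known remedies give up the exact fit. Tuned ridge regularization does so in linear regression (Nakkiran et al., 2021), and so does the general transformation of Bousquet et al. (2022) in classification. This suggests a question.

> *Can a learner that fits its training data be guaranteed to benefit from more of it?*

Neither requirement alone limits the asymptotic error. Monotone Bayes-consistent rules exist (Pestov, 2021; Bousquet et al., 2022). A consistent rule also stays consistent if its prediction at each training point is overwritten by the majority label there.

Pure memorization satisfies both requirements, but it learns nothing about unseen points. Can a rule with both properties generalize at all? Can it reach the Bayes error? If not, how close can it get?

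**Notation.** The domain $\mathcal X$ is a standard Borel space and the labels are $\pm1$. Hypotheses and learning rules are measurable, and rules may be randomized. For a distribution $D$ on $\mathcal X\times\{\pm1\}$, let $L_D(h)=\Pr[h(x)\ne y]$ and $L_D^*=\inf_hL_D(h)$. The learning curve of a rule $M$ is
$$\mathrm{err}_D(M,m)=\mathbb E_{S\sim D^m}L_D(M(S)).$$
We write $x\in S$ if the point $x$ occurs in the sample $S$. Let $\mathrm{maj}_S(x)\in\{-1,0,1\}$ be the sign of the sum of the labels that $S$ gives to $x$.

### Monotone Interpolators

**Definition 1.1.** A rule $M$ is *monotone* if $\mathrm{err}_D(M,m+1)\le\mathrm{err}_D(M,m)$ for all $D$ and $m\ge0$. It is an *interpolator* if its output always minimizes the training error among all functions. Equivalently, $M(S)(x)=\mathrm{maj}_S(x)$ whenever $\mathrm{maj}_S(x)\ne0$.

**Theorem 1.2 (Every learner can be made a monotone interpolator).** Every learning rule $A$ can be efficiently converted, with black-box access, into a monotone interpolator $M$ with the following guarantee. For every $m\ge1$ there is $m'\in[\sqrt m/4,\,m]$ such that, for every $D$,
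$$\mathrm{err}_D(M,m)\le\Bigl(1+\frac1e\Bigr)\mathrm{err}_D(A,m')+O(m^{-1/10}).$$

The factor cannot be improved, even when the Bayes classifier is constant. For $0<p<1/2$, let $D_p$ have $x$ uniform on $[0,1]$ and an independent label equal to $-1$ with probability $p$. Its Bayes error is $p$.

**Theorem 1.3 (Lower bound).** Let $M$ be an interpolator on $[0,1]$.

1. If $M$ is monotone, then $\mathrm{err}_{D_p}(M,m)\ge\bigl(1+\frac{1-2p}{e}\bigr)p$ for all $m$ and $p$.
2. If $M$ is Bayes-consistent, then there is a distribution $D$ with $\mathrm{err}_D(M,m+1)>\mathrm{err}_D(M,m)$ for infinitely many $m$.

**Corollary 1.4 (The price of monotone interpolation).** On $\mathbb R^d$, a monotone interpolator satisfying $\lim_m\mathrm{err}_D(M,m)\le c\,L_D^*$ for every $D$ exists if and only if $c\ge1+1/e$.

For one direction, apply Theorem 1.2 to a Bayes-consistent rule, which exists by Stone (1977). For the other, let $p\to0$ in Theorem 1.3. Applying Theorem 1.2 to empirical risk minimization gives a distribution-free consequence.

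**Corollary 1.5 (Monotone PAC learners that fit the sample).** Every class $\mathcal H$ of finite VC dimension has a monotone interpolator with error at most $(1+1/e)\inf_{h\in\mathcal H}L_D(h)+o(1)$, uniformly in $D$. In the realizable case it is a PAC learner with zero training error.

### 1.1 Informal Explanation

**Where does the constant come from?** A small sample cannot distinguish $D_p$ from a distribution with the same noise on $N$ random points. Under the latter, at sample size $N$, about a $1/e$ fraction of the points have appeared exactly once. An interpolator must repeat their noisy labels, which adds about $p/e$ to its error. A monotone curve must be at least this high at all earlier times, and $N$ can be arbitrarily large.

Repeated points are essential to this argument, since interpolation alone is no constraint on a distribution without atoms. Monotonicity makes the learner pay even there, because it cannot rule out repetitions later.

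**How can the bound be attained?** Overwrite a hypothesis $h$ by the training labels. Its error may rise and fall with the sample size, but up to a vanishing term it stays below $(1+1/e)L_D(h)$. We hold the error near this level by following $h$ only part of the time on the points where we are free to choose. When memorization does more harm, we follow $h$ more often.

**Why is this not enough?** The procedure makes estimation errors, and monotonicity is an exact inequality. We need a guaranteed improvement at every step to absorb these errors. Bousquet et al. obtain one by adding a decreasing amount of noise and ignoring new examples for long stretches. An interpolator can neither ignore an example nor add noise at a point with a majority label.

We instead use a *cautious rule*, which adds to memorization a weak vote for $h$ or $-h$. It improves at every step by an explicit sum of squares, and we call its improvement the *slack*. The slack can be arbitrarily small, or zero. So we multiply the main correction by a random *gate*, whose mean vanishes fast enough when the slack does.

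### 1.2 Technical Contributions

The proof of Theorem 1.2 has two parts, joined by the framework of Section 2.

1. Section 3 constructs the cautious rule. As points are memorized, the usefulness of $h$ on the remaining points can shrink or change sign. The main step is an exact inequality showing that the gain from memorization pays for this.
2. Section 4 analyzes the correction. When it is active, we compute its increments to within $\tilde O(n^{-1.4})$ at sample size $n$. In all cases we bound it by a polynomial in $n$ times the slack to the power $5/4$. Together these give exact monotonicity, with no assumptions on the atoms or the noise.

Section 5 proves the lower bound and can be read independently.

### 1.3 Related Work

**Monotone learning.** Devroye, Györfi and Lugosi (1996) asked whether a Bayes-consistent rule can be monotone, and Pestov (2021) constructed one. Viering, Mey and Loog (2020) and Mhammedi (2021) gave transformations with high-probability guarantees.

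The closest work is Bousquet et al. (2022). From it we take the selection of candidates on growing blocks and the idea of making a learner worse on purpose. These constructions are not interpolators in general. That pure memorization is monotone was observed by Ben-David, Srebro and Urner (2011); see also Loog, Viering and Mey (2019).

**Interpolation.** Consistent or nearly consistent interpolators were studied by Devroye, Györfi and Krzyżak (1998) and Belkin, Hsu and Mitra (2018). Mallinar et al. (2022) call overfitting *tempered* when the limiting error is suboptimal but nontrivial. The classical example is the nearest neighbor rule, whose limiting error is at most $2L_D^*$ (Cover and Hart, 1967). Manoj and Srebro (2023) prove tempered overfitting for minimum description length. They also note that overwriting a good predictor on the sample is harmless when points do not repeat.

Ji, Li and Telgarsky (2021) prove inconsistency for a family of local interpolators on the line. Our lower bound assumes monotonicity in place of any geometric condition. To our knowledge, the best error of a monotone interpolator has not been studied before.

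## 2 General Framework

Fix $D$. Let $\mu$ be its marginal on $\mathcal X$, and put
$$\mu_x=\mu(\{x\}),\qquad g(x)=\mathbb E[y\mid x],\qquad c_x=\mu_xg(x).$$
Sums over points range over the atoms of $\mu$. We write $z_i=(x_i,y_i)$ for examples.

Our rules output functions $f:\mathcal X\to[-1,1]$. Such a function stands for the random hypothesis that predicts $+1$ exactly where $f$ exceeds a uniform threshold in $(-1,1)$. Its expected loss is $(1-a(f))/2$, where $a(f)=\int gf\,d\mu$ is the *advantage*. So we want the expected advantage to be non-decreasing.

Relative to a sample $R$, a point is

- *rare* if it occurs at most twice;
- *open* if it does not occur, or occurs exactly twice with opposite labels;
- *tied* if $\mathrm{maj}_R(x)=0$.

Let $\mathrm{maj}^3_R(x)$ be the sign of the sum of the first three labels of $x$, or of all its labels if there are fewer. It vanishes exactly on the open points.

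### 2.1 The Algorithm

**Candidates.** Read consecutive blocks $B_1,B_1',B_2,B_2',\dots$ from the start of the sample, with $|B_j|=|B_j'|=2^{j-1}$. Set $h_0\equiv1$. Let $h_j$ be whichever of $h_{j-1}$ and $A(B_j)$ has smaller error on $B_j'$. The prefix $P_j$ ending with $B_j'$ has length $2^{j+1}-2\le4^j-2$. Conditioning on $P_j$ will always include conditioning on $h_1,\dots,h_j$.

**The cautious rule.** For a hypothesis $h$ and a sample $S=(T,z_1,z_2)$, define
$$\mathrm{echo}_h(S)(x)=1[x\notin S]\;h(x)h(x_1)y_1\;1[x_1\notin T]\bigl(1[x_2\ne x_1]+1[x_2\in T]\bigr).$$
Let $\rho_j(n)=\frac1{30j^2}\bigl(1-\frac j{\log_4n}\bigr)$ for $n>4^j$, and $\rho_j(n)=0$ otherwise. Put
$$F_n(S)=\sum_{j\ge1}\rho_j(n)\,\mathrm{echo}_{h_j}(S).$$
On $n$ examples, the cautious rule outputs $M_0(S)=\mathrm{maj}_S+F_n(S)$. Since $\sum_j\rho_j(n)<1/18$, we have $|F_n|\le1/9$.

**Two statistics.** Stage $t$ uses $h=h_t$ and $\epsilon=\epsilon_t=4^{-t/10}$. For $\mathbf z=(z_0,z_1,z_2)$ and a sample $R$, define
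$$\begin{aligned}
\Phi_n(\mathbf z;R)&=y_0\Bigl[(1+\tfrac1e)h(x_0)-\mathrm{maj}^3_R(x_0)-F_n(R,z_1,z_2)(x_0)\Bigr]-\tfrac1e,\\
\Psi_n(\mathbf z;R)&=y_0\Bigl[h(x_0)\,1\bigl[x_0\text{ open in }R,\ x_0\notin\{x_1,x_2\}\bigr]-F_n(R,z_1,z_2)(x_0)\Bigr].
\end{aligned}$$
The candidates inside $F_n$ are held fixed here. Roughly, $\Phi_n$ measures how far $M_0$ falls short of the target advantage, and $\Psi_n$ measures the gain from following $h$ on open points.

For any such kernel $K$, let $\hat K(R)$ be its average over all orderings of $R$, with the first three examples serving as $\mathbf z$ and the others as the sample. This is a leave-out estimate in the style of Good (1953). For $\Phi_n$ and $\Psi_n$ it can be computed in polynomial time by summing over triples and using the label counts.

Finally, define
$$\chi_t(\alpha)=(1-\epsilon)\int_{-\infty}^{\alpha}\min\{1,(s/\epsilon-2)_+\}\,ds,\qquad
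\Lambda_t(\alpha,\beta)=\frac{\chi_t(\alpha)}{\max\{\beta,\ \alpha-\epsilon,\ \epsilon\}}.$$
The function $\chi_t$ vanishes up to $2\epsilon$. Its derivative lies in $[0,1-\epsilon]$ and is $(1/\epsilon)$-Lipschitz. The function $\Lambda_t$ takes values in $[0,1]$ and is $O(1/\epsilon)$-Lipschitz.

> **The Monotone Interpolator $M$**
>
> Input: a sample $S$ of size $n$. Below, $t_0$ is a large absolute constant.
>
> 1. If $n\le4^{t_0}$, output $M_0(S)$. Otherwise let $t$ satisfy $4^t<n\le4^{t+1}$.
> 2. Write $S=(P,Z,R,z_1,z_2)$, where $P=P_t$ and $Z$ consists of three blocks $Z_1,Z_2,Z_3$ of $k=2^t$ examples each. Thus $r:=|R|=n-5k$.
> 3. *Direction.* Let $H(x)=h(x)\,1[x\text{ is open in }R\text{ and occurs nowhere else in }S]-F_n(S)(x)$.
> 4. *Step size.* Let $\lambda=\Lambda_t\bigl(\hat\Phi_n(R),\hat\Psi_n(R)\bigr)$.
> 5. *Gate.* Let $\xi(x,y)=y\,h(x)\,1[x\text{ open in }R,\ x\notin P\cup\{x_1,x_2\}]$. Put $v_b=\mathrm{sgn}\sum_{z\in Z_b}\xi(z)$ and $G=(v_1v_2+v_1v_3+v_2v_3)/3$.
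> 6. Output $M_0(S)+\lambda GH$.

Where $\mathrm{maj}_S\ne0$, both $F_n(S)$ and $H$ vanish, so $M$ interpolates. Elsewhere the output has absolute value at most $(1-\lambda G)/9+|\lambda G|$. This is at most $1$ because $G\in[-1/3,1]$.

### 2.2 Sufficient Conditions for Monotonicity

Couple samples of sizes $n$ and $n+1$ as $S=(T,z_1,z_2)$ and $S^+=(T,z,z_1,z_2)$. For $n\ge4^t$, the *slack* is
$$d_{t,n}=q_{t,n}+\mathbb E\bigl[a(F_{n+1}(S^+))-a(F_n(S))\mid P_t\bigr],\qquad
q_{t,n}=\mathbb E\Bigl[\sum_{x\text{ tied in }S}c_x^2\Bigm|P_t\Bigr].$$
For $4^t\le n\le4^{t+1}$, the *value of the correction* is
$$J_{t,n}=\mathbb E[\lambda G\,a(H)\mid P_t],$$
computed by Steps 2–5 with the parameters of stage $t$. We set $J_{t,n}=0$ for $t<t_0$.

**Proposition 2.1.** The rule $M$ is monotone if the following hold for every $D$.

- **(C0)** For $t\ge1$ and $n\ge4^t$, we have $d_{t,n}\ge0$ and $\mathbb E\,d_{t,n}=\mathbb E[a(M_0(S^+))-a(M_0(S))]$.
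- **(C1)** For $t\ge t_0$ and $4^t\le n<4^{t+1}$, we have $J_{t,n+1}-J_{t,n}\ge-(1-\epsilon_t/2)\,d_{t,n}$.
- **(C2)** For $t\ge t_0$ and $n=4^t$, we have $\mathbb E[J_{t,n}-J_{t-1,n}]\ge-\frac2n\,\mathbb E\,d_{t,n}$.

*Proof.* Up to size $4$, the rule is $\mathrm{maj}_S$, which is monotone by Lemma 3.1 below. Up to size $4^{t_0}$, use (C0).

For $t\ge t_0$ and $4^t\le n<4^{t+1}$, the expected advantage changes by $\mathbb E[d_{t,n}+J_{t,n+1}-J_{t,n}]$, plus $\mathbb E[J_{t,n}-J_{t-1,n}]$ if $n=4^t$. The total is at least $(\epsilon_t/2-2/n)\,\mathbb E\,d_{t,n}\ge0$. ∎

## 3 The Cautious Rule

We begin with a quantitative form of the classical fact that majority voting is monotone. For $S\sim D^n$, let $b_n=\mathbb E\,a(\mathrm{maj}_S)$ and $b_n^{(3)}=\mathbb E\,a(\mathrm{maj}^3_S)$.

**Lemma 3.1.** We have
$$b_{n+1}-b_n=\mathbb E\sum_{x\text{ tied in }S}c_x^2,\qquad b^{(3)}_{n+1}-b^{(3)}_n=\mathbb E\sum_{x\text{ open in }S}c_x^2.$$

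*Proof.* Consider the sign of the sum of $i$ independent labels of mean $g(x)$, and add one more label. If $i$ is even, the sign changes only from a tie, so its mean changes by $g(x)\Pr[\text{tie}]$. If $i$ is odd, the new sign is the average of the signs obtained by deleting one label, so the mean is unchanged.

The new example lands on $x$ with probability $\mu_x$, and the prediction at $x$ has weight $c_x$ in the advantage. This gives the first identity. For $\mathrm{maj}^3$, only $i=0$ and $i=2$ contribute. ∎

Fix a hypothesis $h$ and a sample $T$. Let $T^i$ denote $T$ followed by $i$ fresh examples. Define
$$U_h(T)=\int_{x\notin T}gh\,d\mu,\qquad Q(T)=\sum_{x\notin T}c_x^2,\qquad V(T)=\mu(\{x:x\in T\}).$$
Then $\Gamma(T):=U_h(T)^2-Q(T)$ is the integral of $(gh)(x)\,(gh)(x')$ over pairs of distinct points outside $T$. The two terms in the definition of the echo therefore give
$$s_h(T):=\mathbb E_{z_1,z_2}\,a\bigl(\mathrm{echo}_h(T,z_1,z_2)\bigr)=\mathbb E\,\Gamma(T^1)+V(T)\Gamma(T)\ \ge\ -2Q(T).\tag{1}$$

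**Lemma 3.2.** Let $\tilde Q=\mathbb E\,Q(T^2)=\sum_{x\notin T}c_x^2(1-\mu_x)^2$. Then
$$\mathbb E\,s_h(T^1)-s_h(T)\ge-7\tilde Q\qquad\text{and}\qquad\mathbb E\,s_h(T^1)\ge\mathbb E\,U_h(T^2)^2-2\tilde Q.$$

*Proof.* All sums are over atoms outside $T$. Write $\gamma_x=c_xh(x)$, $U_x=U_h(T)-\gamma_x$ and $V=V(T)$.

Two distinct points both avoid $i$ fresh examples with probability $(1-\mu_x-\mu_{x'})^i$. By symmetry in $x$ and $x'$,
$$\mathbb E\,\Gamma(T^2)-\mathbb E\,\Gamma(T^1)=-2\sum_x\mu_x(1-\mu_x)\gamma_xU_x+2\sum_{x\ne x'}\mu_x\gamma_x\mu_{x'}\gamma_{x'}.$$

Adding the atom $x$ to $T$ changes $V$ to $V+\mu_x$, and changes $\Gamma$ to
$$\Gamma-2\gamma_xU_x=U_x^2-\sum_{x':\,x'\ne x}\gamma_{x'}^2.$$
Hence
$$\mathbb E[V(T^1)\Gamma(T^1)]-V\,\Gamma(T)=\sum_x\mu_x^2U_x^2-\sum_{x\ne x'}\mu_x^2\gamma_{x'}^2-2V\sum_x\mu_x\gamma_xU_x.$$

Adding the two differences gives
$$\mathbb E\,s_h(T^1)-s_h(T)=\sum_x\Bigl[(\mu_xU_x)^2-2(\mu_xU_x)\gamma_x(1-\mu_x+V)\Bigr]+\sum_{x\ne x'}\Bigl[2(\mu_x\gamma_{x'})(\mu_{x'}\gamma_x)-(\mu_x\gamma_{x'})^2\Bigr].$$
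Complete the square in the first sum. Since $V\le1-\mu_x$, this sum is at least $-4\tilde Q$. The second sum is at least $-3\sum_{x\ne x'}\mu_{x'}^2\gamma_x^2\ge-3\tilde Q$. This proves the first inequality.

For the second, (1) gives
$$\mathbb E\,s_h(T^1)\ge\mathbb E\,U_h(T^2)^2-\tilde Q-\mathbb E[V(T^1)Q(T^1)].$$
Moreover, $V(T^1)Q(T^1)\le\sum_{x\notin T^1}c_x^2(1-\mu_x)$, and the right side has mean $\tilde Q$. ∎

**Proposition 3.3.** Condition (C0) holds. Moreover, for an absolute constant $c>0$ and all $n\ge4^t$,
$$d_{t,n}\ge\frac{q_{t,n}}2+\frac c{n\ln^3n}\sum_{j=1}^tu_j^2,\tag{2}$$
where
$$u_j=\mathbb E[U_{h_j}(S)\mid P_t]=\int_{x\notin P_t}gh_j\,(1-\mu_x)^{n-|P_t|}\,d\mu.$$

*Proof.* The identity in (C0) follows from Lemma 3.1.

Condition on $T$ and on the candidates $h_j$ with $4^j\le n$, which are trained inside $T$. All other candidates have weight zero at sizes $n$ and $n+1$. Put $\Delta\rho_j=\rho_j(n+1)-\rho_j(n)$. By Lemma 3.2,
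$$\rho_j(n+1)\,\mathbb E\,s_{h_j}(T^1)-\rho_j(n)\,s_{h_j}(T)\ge\Delta\rho_j\,\mathbb E\,U_{h_j}(T^2)^2-7\rho_j(n+1)\tilde Q.$$
The subtracted terms sum to at most $\tilde Q/2$. Unseen points are tied, so $\mathbb E[\tilde Q\mid P_t]\le q_{t,n}$. Also $\Delta\rho_j\ge c/(n\ln^3n)$ whenever $4^j\le n$.

Averaging given $P_t$, dropping the squares with $j>t$, and applying Jensen's inequality gives (2). In particular $d_{t,n}\ge0$. ∎

## 4 The Correction

All implied constants are absolute. They do not depend on $D$, on $A$, or on the prefix on which we condition. The notation $\tilde O$ hides powers of $\ln n$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event holds *w.h.p.* if it fails with negligible probability, so its failure has a negligible effect on the mean of a bounded variable.

We use two standard inequalities.

- (McDiarmid, 1989.) If changing one of $r$ independent inputs changes $f$ by at most $\beta$, then $\Pr[|f-\mathbb Ef|\ge s]\le2e^{-2s^2/(r\beta^2)}$.
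- (Le Cam, 1960.) The total variation distance between $\mathrm{Bin}(n,w)$ and $\mathrm{Poisson}(nw)$ is at most $nw^2$.

### 4.1 The Cost of Memorization

**Lemma 4.1.** Let $h$ be a hypothesis and $R\sim D^n$. Let $h^R$ equal $h$ on the open points and $\mathrm{maj}^3_R$ elsewhere. Then
$$\mathbb E\,L_D(h^R)\le(1+\tfrac1e)L_D(h)+O(n^{-1/2}).$$
Equivalently, $\mathbb E\,a(h^R)\ge(1+\frac1e)a(h)-\frac1e-O(n^{-1/2})$.

*Proof.* Fix $x$ and let $p=\Pr[y\ne h(x)\mid x]$. The expected loss at $x$ is $p+(1-2p)\Pr[h^R(x)\ne h(x)]$, so we may assume $p<1/2$.

Let $\pi_1,\pi_2,\pi_3$ be the probabilities that a Poisson variable of mean $\nu=n\mu_x$ equals $1$, equals $2$, and is at least $3$. They are within $O(n^{-1/2})$ of the corresponding probabilities for the number of occurrences of $x$. For $\mu_x\le n^{-3/4}$ this is Le Cam's inequality, and otherwise both variables are at least $3$ w.h.p.

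Thus the loss at $x$ is $p+p\tau+O(n^{-1/2})$, where
$$\tau=(1-2p)\bigl[\pi_1+p\pi_2+p(3-2p)\pi_3\bigr].$$
It remains to show $\tau\le1/e$.

If $p\ge1/6$, then, using $p(1-2p)\le1/8$,
$$\tau\le\tfrac23\pi_1+\tfrac18\pi_2+\tfrac13\pi_3=\tfrac13+\tfrac13e^{-\nu}\bigl(\nu-1-\tfrac5{16}\nu^2\bigr)\le\tfrac13.$$

If $p\le1/6$, note that
$$7\pi_1+\pi_2+3\pi_3=3+e^{-\nu}(\nu-1)(3-\nu)\le3+2e^{-2}<9/e.$$
So $\pi_2+3\pi_3\le2\pi_1+9(1/e-\pi_1)$. Since $\pi_1\le1/e$ and $9p(1-2p)\le1$,
$$\tau\le(1-4p^2)\pi_1+9p(1-2p)(1/e-\pi_1)\le1/e.\qquad∎$$

### 4.2 Basic Properties of the Estimates

Call a kernel $K(\mathbf z;R)$ *local* if $|K|\le4$ and it depends on $R$ only through the first three labels (or fewer) of each of $x_0,x_1,x_2$. Write $\bar K(R)=\mathbb E_{\mathbf z\sim D^3}K(\mathbf z;R)$. Two local kernels are *close* if they agree unless some $x_i$ is rare in $R$ and belongs to a fixed set of $O(\sqrt n)$ points.

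**Lemma 4.2.** Let $R$ be an i.i.d. sample of length between $n/2$ and $n$, let $R^+=(R,z)$, and let $K$ be local. Put $\ell=\ln^2n/n$. W.h.p. every rare point has mass at most $\ell$. Furthermore:

1. Always $\hat K(R^+)-\hat K(R)=O(1/n)$, and w.h.p. $\hat K(R)$ is within $\tilde O(n^{-1/2})$ of its mean.
2. W.h.p. $\bar K(R^+)-\bar K(R)=\tilde O(1/n)$.
3. Suppose $K$ depends on $R$ only through which $x_i$ are unseen and which are open. Then w.h.p. $\bar K(R)$ is within $\tilde O(n^{-1/2})$ of its mean.
4. If $K'$ is close to $K$, then w.h.p. $\bar K(R)-\bar K'(R)=\tilde O(n^{-1/2})$. The expected increments of $\bar K$ and $\bar K'$ from $R$ to $R^+$ differ by $\tilde O(n^{-3/2})$.

*Proof.* At most $n$ atoms have mass above $\ell$. Each is rare with probability at most $n^2(1-\ell)^{n/2-2}$, which is negligible.

(1) Order $R^+$ uniformly at random, and delete $z$ to obtain an ordering of $R$. The kernel changes only if $z$ is among the first three examples, or among the next three occurrences of one of their points. If the point of $z$ occurs $N$ times, this has probability $O(1/n)+O(N/n)\cdot O(1/N)=O(1/n)$. It follows that replacing one example also changes $\hat K$ by $O(1/n)$, so McDiarmid's inequality applies.

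(2) The kernel changes only if the point of $z$ is rare in $R$ and equals some $x_i$. When rare points have mass at most $\ell$, this has probability at most $3\ell$ over $\mathbf z$.

(3) Modify $K$ by treating every atom of mass above $\ell$ as seen and not open. W.h.p. this changes nothing. Replacing one example changes the modified $\bar K$ by $O(\ell)$, so McDiarmid's inequality applies.

(4) Fix an $R$ whose rare points have mass at most $\ell$. The event that some $x_i$ is rare and in the fixed set has probability $O(\sqrt n\,\ell)$. Outside this event, the kernels agree on both $R$ and $R^+$. Inside it, both increments vanish unless $z$ lands on a rare $x_i$, which has conditional probability at most $3\ell$. ∎

From now on, $t$ is large, $4^t\le n\le4^{t+1}$, and we condition on $P=P_t$. We drop indices when they are clear, and write $\Delta$ for the change from $n$ to $n+1$ within stage $t$.

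Let $R^-$ be $R$ without its first three examples. Define
$$\phi=\mathbb E\,\hat\Phi,\qquad\psi=\mathbb E\,\hat\Psi,\qquad Y=\mathbb E[a(H)\mid Z,R],$$
$$f=\mathbb E\,a\bigl(F_n(R^-,z_1,z_2)\bigr),\qquad u^\circ=\mathbb E\int_{x\text{ open in }R^-}gh\,d\mu.$$
Since $\mathbb E\,\hat K(R)=\mathbb E\,\bar K(R^-)$, we have
$$\phi=(1+\tfrac1e)a(h)-\tfrac1e-b^{(3)}_{r-3}-f,\qquad\psi=u^\circ-f+\tilde O(1/n).\tag{3}$$
The error term accounts for the event that $x_0$ is rare and equals $x_1$ or $x_2$.

**Lemma 4.3.**

1. W.h.p. $\hat\Phi-\phi$, $\hat\Psi-\psi$ and $Y-\psi$ are $\tilde O(n^{-1/2})$. Also
$$\phi\le\psi+\tilde O(n^{-1/2}),\qquad\mathbb E\,a(F_n(S))=f+\tilde O(n^{-1/2}).$$
2. If $n<4^{t+1}$, then w.h.p. $\Delta\hat\Phi$, $\Delta\hat\Psi$ and $\Delta Y$ are $\tilde O(1/n)$. Also
$$\mathbb E\,\Delta Y=\Delta\psi+\tilde O(n^{-3/2}),\qquad-\Delta\phi\le d+\tilde O(n^{-3/2}).$$

*Proof.* Fix $Z$ and the first three examples of $R$. Then $y_0H(x_0)$ and $y_0F_n(S)(x_0)$ are local kernels in $R^-$. They are close to $\Psi_n(\mathbf z;R^-)$ and $y_0F_n(R^-,z_1,z_2)(x_0)$, respectively. The fixed set consists of the points of $P$, of $Z$, and of those three examples. Item 1 now follows from Lemma 4.2, except for the comparison of $\phi$ and $\psi$, which follows from (3) and Lemma 4.1.

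Passing to $n+1$ appends an example to $R$ and changes the weights $\rho_j$. Lemma 4.2 handles the first change. Since $\sum_j\Delta\rho_j=O(1/n)$, the second adds $O(1/n)$ times a local kernel, and the added kernels for $S$ and for $R^-$ are again close. It therefore adds $O(1/n)$ to each increment, and $\tilde O(n^{-3/2})$ to each difference between expected increments.

This proves item 2 except for its last inequality. It also shows that $\Delta f=\Delta\mathbb E\,a(F_n(S))+\tilde O(n^{-3/2})$.

Finally, a point that is open in $R^-$ is tied in $S$ unless it occurs among the other $O(\sqrt n)$ examples. W.h.p. each such exception has $c_x^2\le\ell^2$. Lemma 3.1 gives $\Delta b^{(3)}_{r-3}\le q+\tilde O(n^{-3/2})$. Now use (3) and the definition of $d$. ∎

**Lemma 4.4.** If $\phi\ge\epsilon$, then $G=1$ w.h.p. and $d=\Omega\bigl(\epsilon^2/(n\ln^3n)\bigr)$.

*Proof.* W.h.p. $Q(R^-)\le\ell$, so (1) gives $f\ge-\tilde O(1/n)$. By (3) and Lemma 4.3,
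$$u^\circ\ge\epsilon-\tilde O(n^{-1/2}).$$
By items 3 and 4 of Lemma 4.2, w.h.p. the mean of $\xi$ given $R,z_1,z_2$ is at least $\epsilon/2$. Since $k\epsilon^2=\Omega(n^{0.3})$, all three votes $v_b$ equal $1$ w.h.p.

For $x\notin P$, let $o_x$ be the probability that $x$ occurs in $S$ exactly twice, with opposite labels. By item 4 of Lemma 4.2,
$$u^\circ=u_t+\sum_{x\notin P}c_xh(x)o_x+\tilde O(n^{-1/2}).$$
We have $\sum_xo_x\le n$ and $\sum_xc_x^2o_x\le q$. By Cauchy–Schwarz, the sum in the display is at most $\sqrt{nq}$. Hence $u_t\ge\epsilon/4$ or $q\ge\epsilon^2/(16n)$, and (2) completes the proof. ∎

**Lemma 4.5.** Up to a negligible term,
$$J=\mathbb E\bigl[\chi(\hat\Phi)+\lambda(Y-\hat\Psi)\bigr].\tag{4}$$
In particular, $J=\chi(\phi)+\tilde O(n^{-1/2})$. The negative part of $J$ is negligible. If $\phi\le1.9\epsilon$, then $J$ itself is negligible.

*Proof.* If $\phi\le1.9\epsilon$, then $\lambda=0$ w.h.p. Otherwise $G=1$ w.h.p. In both cases $J=\mathbb E[\lambda Y]$ up to a negligible term.

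By Lemma 4.3, w.h.p. $\hat\Phi\le\hat\Psi+\epsilon$ and $|Y-\hat\Psi|<\epsilon$. On this event, $\lambda>0$ implies $\hat\Psi\ge\hat\Phi-\epsilon>\epsilon$. Hence $\lambda\hat\Psi=\chi(\hat\Phi)$ and $\lambda Y\ge0$ on this event. The claims follow, using Lemma 4.3 once more for the estimate of $J$. ∎

### 4.3 When the Slack Is Small

Even a negligible error could break monotonicity if the slack were smaller still. The gate rules this out.

**Lemma 4.6.** Let $n'\in\{n,n+1\}$ with $n'\le4^{t+1}$. Then
$$|J_{t,n'}|\le n^{O(1)}\,d_{t,n}^{5/4}.$$

*Proof.* Let $\sigma=\sqrt{d_{t,n}}$. We may assume $\sigma\le1$. Write $\alpha\lesssim\beta$ for $\alpha\le n^{O(1)}\beta$. The objects $R,H,G,\lambda$ below are those at sample size $n'$.

Both $H$ and $\xi$ vanish on $P$, so we only consider points outside $P$. Almost surely, none of these has mass $1$. Call such a point *large* if $\mu_x>1/n$, and *small* otherwise. There are at most $n$ large points.

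**Step 1: consequences of the slack bound.** By (2), $|u_j|\lesssim\sigma$ for $j\le t$, and $\sum_{x\notin P}c_x^2(1-\mu_x)^n\le2\sigma^2$. Therefore
$$\sum_{x\text{ small}}c_x^2\le8\sigma^2,\qquad|c_x|\le2\sigma(1-\mu_x)^{-n/2}\quad\text{for large }x.\tag{5}$$
The integral of $gh_j$ over the small points differs from $u_j$ by at most
$$\sum_{x\text{ large}}|c_x|(1-\mu_x)^{n-|P|}+\sum_{x\text{ small}}|c_x|\,n\mu_x\lesssim\sigma.$$
Removing one small point changes this integral by at most $3\sigma$. So for every set $E$ of at most $2n$ points,
$$\Bigl|\int_{\text{small}\,\setminus\,E}gh_j\,d\mu\Bigr|\lesssim\sigma.\tag{6}$$

For large $x$, put $\kappa_x=|c_x|\,1[x\text{ rare in }R]$. Let $W=\sigma+\sum_{x\text{ large}}\kappa_x$. Let $W_x$ be the same sum without the term for $x$, so that $W_x=W$ for small $x$.

A point $x$ is rare with probability at most $r^2(1-\mu_x)^{r-2}$. Two distinct points are both rare with probability at most $r^4\bigl((1-\mu_x)(1-\mu_{x'})\bigr)^{r-4}$. Since $r-4\ge3n/4$, (5) gives
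$$\mathbb E\,W\lesssim\sigma,\qquad\mathbb E\,W^{3/2}\lesssim\sigma^{3/2},\qquad\mathbb E\bigl[\kappa_xW_x^{3/2}\bigr]\lesssim\sigma^{5/2}.\tag{7}$$

**Step 2: the mean of the gate.** Fix $R,z_1,z_2$. Let $\theta$ be any variable with $|\theta|\le2$ that depends on $Z$ only through the positions of $x_1$ and $x_2$ in it. We claim that, for every atom $x\notin P\cup\{x_1,x_2\}$,
$$\begin{aligned}
|\mathbb E_Z[\theta G]|&\lesssim W^{3/2},\\
|\mathbb E_Z[\theta G\,1[x\notin Z]]|&\lesssim W_x^{3/2},\\
|\mathbb E_Z[\theta G\,1[x\in Z]]|&\lesssim|c_x|W+\mu_xW^{3/2}\quad\text{if }x\text{ is small}.
\end{aligned}\tag{8}$$

For independent $\xi_i\in\{-1,0,1\}$, we have $|\mathbb E\,\mathrm{sgn}\sum_i\xi_i|\le\sum_i|\mathbb E\,\xi_i|$. Indeed, each $\xi_i$ is within total variation distance $|\mathbb E\,\xi_i|/2$ of a symmetric variable.

Reveal which examples of $Z$ lie at each of $x,x_1,x_2$, without revealing their labels. This determines $\theta$ and $1[x\in Z]$, and it leaves the examples independent. Let $m_i$ be the absolute value of the conditional mean of $\xi$ on example $i$. The conditional mean of $G$ is then at most
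$$\tfrac13\sum_{b<b'}\beta_b\beta_{b'},\qquad\text{where }\beta_b=\min\Bigl\{1,\sum_{i\in Z_b}m_i\Bigr\},$$
in absolute value. The $m_i$ are independent, and $m_i\le|g(x)|$ when example $i$ lies at $x$. By (6),
$$\eta:=\mathbb E\bigl[m_i\,1[\text{example }i\text{ is not at }x]\bigr]=\bigl|\mathbb E_{(x',y')\sim D}\bigl[\xi(x',y')\,1[x'\ne x]\bigr]\bigr|\lesssim W_x.$$

The second quantity in (8) is therefore at most $2\min\{1,k\eta\}^2\le2(k\eta)^{3/2}$. The same argument, revealing only $x_1$ and $x_2$, bounds the first.

For the third, take a union bound over the $3k$ positions at which $x$ may occur. Put $\bar\beta=\min\{1,k(\eta+|c_x|)\}$. Given that one position holds $x$, its block has $\mathbb E\,\beta_b\le|g(x)|+\bar\beta$, and the other blocks have $\mathbb E\,\beta_b\le\bar\beta$. This gives the bound $6k\mu_x(|g(x)|\bar\beta+\bar\beta^2)$. For small $x$ we have $\bar\beta\lesssim W$ and $\bar\beta^2\lesssim W^{3/2}$, which proves (8).

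**Step 3: summing up.** The function $\lambda H$ is a sum of at most $t+1$ terms of the form $\theta\,h_j(x)\,I(x)\,1[x\notin Z]$, with $\theta$ as in Step 2. Here $I(x)$ indicates that $x\notin P\cup\{x_1,x_2\}$ and that $x$ is open in $R$ (for the first term of $H$) or unseen in $R$ (for the echoes). The advantage of such a term is
$$\theta\Bigl[\sum_{x\text{ large}}c_xh_j(x)I(x)1[x\notin Z]+\int_{\text{small}}gh_jI\,d\mu-\sum_{x\text{ small}}c_xh_j(x)I(x)1[x\in Z]\Bigr].$$
Multiply by $G$ and average over $Z$. By (5), (6) and (8), the result has absolute value
$$\lesssim\sum_{x\text{ large}}\kappa_xW_x^{3/2}+\sigma W^{3/2}+\sigma^2W.$$
By (7), the mean of this bound is $\lesssim\sigma^{5/2}$. ∎

**Corollary 4.7.** In the setting of Lemma 4.6, suppose $0\le\delta\le|J_{t,n'}|$ and $\delta$ is negligible. Then $\delta\le d_{t,n}/n$ for all sufficiently large $t$.

*Proof.* We have $\delta\le\delta^{1/5}|J_{t,n'}|^{4/5}\le\delta^{1/5}n^{O(1)}d_{t,n}$. ∎

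### 4.4 Condition (C1)

**Lemma 4.8.** Condition (C1) holds if $t_0$ is large enough.

*Proof.* Suppose first that $\phi<\epsilon$ at size $n$. Then $\phi\le1.9\epsilon$ at both sizes. By Lemma 4.5 and Corollary 4.7, both $|J_{t,n}|$ and $|J_{t,n+1}|$ are at most $d/n$, which suffices.

Now suppose that $\phi\ge\epsilon$. By Lemma 4.3 and the Lipschitz bounds on $\chi'$ and $\Lambda$, w.h.p.
$$\begin{aligned}
\Delta\chi(\hat\Phi)&=\chi'(\phi)\,\Delta\hat\Phi+\tilde O(n^{-3/2}/\epsilon),\\
\Delta\bigl[\lambda(Y-\hat\Psi)\bigr]&=(\lambda+\Delta\lambda)(\Delta Y-\Delta\hat\Psi)+(Y-\hat\Psi)\,\Delta\lambda\\
&=\Lambda(\phi,\psi)\,(\Delta Y-\Delta\hat\Psi)+\tilde O(n^{-3/2}/\epsilon).
\end{aligned}$$
Take expectations, and use (4) and item 2 of Lemma 4.3. Since $0\le\chi'\le1-\epsilon$ and $d\ge0$,
$$\Delta J=\chi'(\phi)\,\Delta\phi+\tilde O(n^{-1.4})\ge-(1-\epsilon)d-\tilde O(n^{-1.4}).$$
By Lemma 4.4, $\epsilon d/2=\Omega(n^{-1.3}/\ln^3n)$, which exceeds the error term. ∎

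### 4.5 Condition (C2)

**Lemma 4.9.** Condition (C2) holds if $t_0$ is large enough.

*Proof.* Let $n=4^t$. By Lemma 4.5 and Corollary 4.7, the negative part of $J_{t,n}$ is at most $d_{t,n}/n$. This settles the case $t=t_0$. For $t>t_0$, since $\mathbb E\,d_{t-1,n}=\mathbb E\,d_{t,n}$, it suffices to show that
$$J_{t-1,n}\le\mathbb E\bigl[(J_{t,n})_+\mid P_{t-1}\bigr]+d_{t-1,n}/n.\tag{9}$$

Let $\phi_{\rm old}$ and $\phi_{\rm new}$ be the values of $\phi$ at size $n$ in stages $t-1$ and $t$. If $\phi_{\rm old}\le1.9\epsilon_{t-1}$, then $J_{t-1,n}$ is negligible, and Corollary 4.7 gives (9).

Suppose instead that $\phi_{\rm old}>1.9\epsilon_{t-1}$. The block $B_t'$ has $\sqrt n/2$ fresh examples. So w.h.p., given $P_{t-1}$, we have $a(h_t)\ge a(h_{t-1})-n^{-1/5}$.

Since $\rho_t(n)=0$, the term $b^{(3)}_{r-3}+f$ in (3) is the mean of the same local kernel in both stages. The sample lengths differ by $O(\sqrt n)$, so by item 2 of Lemma 4.2 this term changes by $\tilde O(n^{-1/2})$. Thus $\phi_{\rm new}\ge\phi_{\rm old}-O(n^{-1/5})$ w.h.p., and Lemma 4.5 gives
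$$\mathbb E[J_{t,n}\mid P_{t-1}]-J_{t-1,n}\ge\chi_t(\phi_{\rm old})-\chi_{t-1}(\phi_{\rm old})-O(n^{-1/5}).$$
The function $\chi_t-\chi_{t-1}$ is non-decreasing. Since $1.9\epsilon_{t-1}>2.1\epsilon_t$, its value at $1.9\epsilon_{t-1}$ is $\Omega(\epsilon_t)=\Omega(n^{-1/10})$. So the right side is positive, and (9) follows. ∎

## 5 The Lower Bound

*Proof of Theorem 1.3.* Throughout, the label is independent of the point and equals $-1$ with probability $p$. The excess of the expected error over $p$ is then $(1-2p)\Pr[M(S)(x_0)=-1]$, where $x_0$ is the test point.

In a sample of size $N$, an atom of mass $1/N$ occurs exactly once, with label $-1$, with probability
$$p(1-1/N)^{N-1}\ge p/e.\tag{10}$$
In that case $M$ must predict $-1$ on it.

**Item 1.** Fix $m$ and let $N\ge m$. Draw $N$ independent uniform points from $[0,1]$, and let $D$ have the uniform marginal on them. By monotonicity and (10),
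$$\mathrm{err}_D(M,m)\ge\mathrm{err}_D(M,N)\ge p+(1-2p)p/e.$$
Now average over the $N$ points. The $m$ training examples and the test example can be coupled to equal a sample from $D_p^{m+1}$, unless two of them select the same point. This has probability at most $(m+1)^2/N$. Hence
$$\mathrm{err}_{D_p}(M,m)\ge p+(1-2p)p/e-(m+1)^2/N.$$
Let $N\to\infty$.

**Item 2.** Take $p=1/4$. Let $D$ have marginal $\sum_{i\ge1}2^{-i}\,\mathrm{Unif}(C_i)$, where the $C_i$ are independent sets of $N_i$ uniform points. By (10), the excess error at size $n_i=2^iN_i$ is at least $2^{-i}/(8e)$.

We choose the numbers $N_i$ inductively. Given $N_1,\dots,N_{i-1}$, replace all components with index at least $i$ by the uniform distribution on $[0,1]$. By consistency and dominated convergence, there is a size $m_i\ge i$ at which the excess error on this distribution, averaged over $C_1,\dots,C_{i-1}$, is at most $8^{-i}$. Choose $N_i\ge8^i(m_i+1)^2$, and at least as large as all earlier $N_j$.

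Apply the coupling from item 1 to the components with index at least $i$. It shows that the excess error on $D$ at size $m_i$, averaged over all the sets, is at most $2\cdot8^{-i}$. Therefore
$$\sum_i2^i\bigl(\mathrm{err}_D(M,m_i)-p\bigr)$$
has finite mean. So for almost every choice of the sets, the excess error at size $m_i$ is $o(2^{-i})$. Since $m_i<n_i$, the learning curve rises somewhere between $m_i$ and $n_i$ for every large $i$. ∎

The proof uses interpolation only at points that occur exactly once. The lower bound therefore holds however the rule treats conflicting labels.

## 6 Wrapping Up

*Proof of Theorem 1.2.* By Section 2.1, $M$ is an efficient interpolator that uses $A$ as a black box. It is monotone by Proposition 2.1, whose conditions were verified in Proposition 3.3 and Lemmas 4.8 and 4.9.

The error bound is trivial for $m\le4^{t_0}$. Otherwise put $n=m$, let $4^t<n\le4^{t+1}$, and take $m'=2^{t-1}\ge\sqrt m/4$. We have three estimates:

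- $b_n\ge b^{(3)}_{r-3}$, by Lemma 3.1;
- $\mathbb E[a(F_n(S))\mid P]\ge f-\tilde O(n^{-1/2})$, by Lemma 4.3;
- $J\ge\chi(\phi)-\tilde O(n^{-1/2})\ge\phi-O(\epsilon)$, by Lemma 4.5.

Add them, substitute (3), and average over $P$. This gives
$$\mathbb E\,a(M(S))\ge(1+\tfrac1e)\,\mathbb E\,a(h_t)-\tfrac1e-O(\epsilon).$$
In terms of loss,
$$\mathrm{err}_D(M,m)\le(1+\tfrac1e)\,\mathbb E\,L_D(h_t)+O(m^{-1/10}).$$
Finally, $h_t$ is the better of two hypotheses on $m'$ fresh examples, and one of the two is $A(B_t)$. Hence $\mathbb E\,L_D(h_t)\le\mathrm{err}_D(A,m')+O(m^{-1/4})$. ∎

## 7 Open Questions and Future Research

**The price at each noise level.** The factor $1+1/e$ is approached as the Bayes error tends to zero. Our bounds do not match at a fixed positive Bayes error. What is the best limiting error as a function of $L_D^*$?

**Rates.** We have not optimized the exponents in Theorem 1.2, and they are weaker than those known without interpolation. Can a monotone interpolator compete with $A$ at sample size $\Omega(m)$, with an additive term of $\tilde O(m^{-1/2})$?

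**Other label sets and losses.** Our construction uses the symmetry between $h$ and $-h$. Is the constant the same for any number of labels? What replaces it for the squared loss?
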